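# A Short Proof of the Coherence Bounds for Optimal Nearest Neighbor Vehicular Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Fardad, and Jovanović studied $\mathcal H_2$-optimal static nearest neighbor gains for a string of $N$ vehicles. They showed that symmetric design is convex, solved it in the absence of a fictitious follower, and tabulated, partly from numerical fits, how coherence and control energy grow with $N$. We give a short, self-contained proof of these results. For single integrators, a rescaling reduces the whole table to bounds on the product of coherence and control energy, and these follow from one test vector and one geometric series. Double integrators that measure their own velocities follow at once; as in the original work, their symmetric design uses a fixed uniform velocity gain. The symmetric scalings are proved as two-sided estimates and the non-symmetric ones as upper bounds. A separate appendix shows that, for globally optimal single-integrator gains, the non-symmetric bounds are not sharp.

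## I. Introduction

### A. Background

A long string of vehicles can regulate its spacings well and still wander far from a rigid lattice. Bamieh, Jovanović, Mitra, and Patterson [2] measured this lack of *coherence* by a steady-state variance per vehicle. Lin, Fardad, and Jovanović [1] asked how far this variance can be reduced by optimizing the individual forward and backward gains.

For symmetric gains, the argument in [1] passes through a trace lemma for Lyapunov equations and the explicit inverse of a tridiagonal matrix. For the look-ahead strategy, it inverts a Laplace transform, evaluates two diagonals of the Gramian, and sums series of factorials. Lin's later treatment [3] also works from the matrix exponential. The scalings of the optimal symmetric gains with a follower, and of all optimal non-symmetric gains, are obtained in [1] by curve fitting.

Several ideas used below come from earlier work. Convexity of symmetric weight design appears in [4], [5]. Ghosh, Boyd, and Saberi [5] also exploit homogeneity and find the optimal conductances of a tree. Section III adapts their tree calculation, using edge variables as in [6]. Following disturbances down a string in the frequency domain is standard in string stability [7].

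### B. Preview of key results

Reference [1] has no numbered theorem. We take its main result to be its summary table, reproduced as Table I, together with the convexity statements and closed forms behind it. Section II-C gives the precise statement.

**Table I.** Scalings of the optimal designs for state weight $Q=I$.

| Position gains | Control penalty $r$ | Control energy per vehicle | Coherence |
|---|---|---|---|
| symmetric | constant | $O(\sqrt N)$ | $O(\sqrt N)$ |
| non-symmetric | constant | $O(N^{1/4})$ | $O(N^{1/4})$ |
| symmetric | $\Theta(N)$ | $O(1)$ | $O(N)$ |
| non-symmetric | $\Theta(\sqrt N)$ | $O(1)$ | $O(\sqrt N)$ |

The proof rests on three observations about single integrators.

1. Multiplying all gains by a positive constant preserves the product of coherence and control energy, so only this product matters.
2. A regular polygon, used as a test vector, bounds the product from below for all symmetric gains.
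3. Under the look-ahead strategy, the spectral density of each position is a geometric series. One integration by parts then gives the exact variances.

No tridiagonal inverse, matrix exponential, optimality equation, or numerical computation is needed. We do not address the homotopy algorithm of [1] or its numerical fits for the local performance measure.

Section II states the result and carries out the rescaling. Sections III and IV treat single integrators, and Section V treats double integrators. The Appendix concerns sharpness and is not used in the proof.

## II. Problem formulation

### A. Single- and double-integrator models

Let $p_1,\dots,p_N$ be the position errors, put $p_0=p_{N+1}=0$, and let $d_1,\dots,d_N$ be independent white noises of unit intensity. Real gains $f_n,b_n$, of either sign, define a matrix $K$ by
$$
(Kp)_n=f_n(p_n-p_{n-1})+b_n(p_n-p_{n+1}).
$$
In a formation *without follower* we require $b_N=0$. In a formation *with follower*, $b_N$ is free. The two models are
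$$
\begin{aligned}
\dot p&=u+d, & u&=-Kp,\\
\ddot p&=u+d, & u&=-Kp-\operatorname{diag}(g_n)\,\dot p .
\end{aligned}
$$
The state $x$ is $p$ in the first model and $(p,\dot p)$ in the second.

*Symmetric design* imposes $K=K^T$. For double integrators it also fixes $g_n=\beta>0$, with $\beta$ independent of $N$, as in [1]. *Non-symmetric design* imposes neither restriction.

### B. Performance measures

For stabilizing gains, let $\mathbb E$ denote steady-state expectation. Given $Q\succeq0$ and $r>0$, we minimize
$$
J=\tfrac1N\,\mathbb E\,(x^TQx+r\|u\|^2).
$$
Throughout, "optimal" means globally optimal. Coherence and control energy per vehicle are measured by
$$
\Pi_g=\tfrac1N\mathbb E\|x\|^2,\qquad \Pi_{\rm ctr}=\tfrac1N\mathbb E\|u\|^2,
$$
so that $J=\Pi_g+r\Pi_{\rm ctr}$ when $Q=I$.

For single integrators we also record the local measure $\Pi_l=\frac1N\sum_{n=1}^{N+1}\mathbb E(p_n-p_{n-1})^2$. In that model, $L=\mathbb E\,pp^T$ is the unique solution of
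$$
KL+LK^T=I. \tag{1}
$$

### C. Main result

**Theorem.** *Let $N\ge3$ and $r>0$. Unless stated otherwise, $Q=I$ and the follower may be present or absent.*

**(a)** *For both models and every $Q\succeq0$, symmetric design is convex and can be written as a semidefinite program.*

**(b)** *For single integrators without follower, the unique optimal symmetric gains are $f_1=\sqrt{N/r}$ and $f_n=b_{n-1}=\sqrt{(N+1-n)/(2r)}$ for $2\le n\le N$. They give*
$$
\Pi_g=r\Pi_{\rm ctr}=\frac{\sqrt r}{2N}\Big(\sqrt N+\sum_{n=1}^{N-1}\sqrt{2n}\Big)\sim\sqrt{\frac{2rN}{9}},\qquad \Pi_l\sim\sqrt{\frac{8r}{N}} .
$$

**(c)** *For single integrators, the look-ahead strategy $f_n=\alpha>0$, $b_n=0$ gives*
$$
\Pi_g=\frac{2V_{N+1}}{3\alpha},\qquad \Pi_l=\frac1\alpha,\qquad \Pi_{\rm ctr}=\alpha\Big(1-\frac{V_N}{N}\Big),
$$
*where $V_n=\Gamma(n+\frac12)/(\sqrt\pi\,\Gamma(n))\sim\sqrt{n/\pi}$.*

**(d)** *For single integrators, optimal gains exist in both designs and satisfy $\Pi_g=r\Pi_{\rm ctr}$. Moreover,*
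$$
\tfrac1{17}\sqrt{rN}\le\Pi_g\le\sqrt{rN/3}\quad\text{(symmetric)},\qquad
\Pi_g\le\sqrt r\,N^{1/4}\quad\text{(non-symmetric)}.
$$
*In particular, Table I holds.*

**(e)** *For double integrators, the optimal symmetric $K$ is the same as for single integrators, and the symmetric rows of Table I hold with $\Theta$ in place of $O$. The non-symmetric rows hold for all gains whose cost is within a constant factor of the infimum, and hence for any optimal gains.*

### D. Rescaling: the role of the control penalty

Consider single integrators with $Q=I$, in either design. Replacing $K$ by $tK$, $t>0$, preserves structure and stability. By (1), it replaces $L$ by $L/t$. Hence
$$
(\Pi_g,\ \Pi_l,\ \Pi_{\rm ctr})\ \longmapsto\ (\Pi_g/t,\ \Pi_l/t,\ t\,\Pi_{\rm ctr}). \tag{2}
$$
The minimum over $t$ of $\Pi_g/t+rt\,\Pi_{\rm ctr}$ is $2\sqrt{r\,\Pi_g\Pi_{\rm ctr}}$, attained exactly when the two terms are equal. Every optimal gain therefore satisfies
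$$
\Pi_g=r\Pi_{\rm ctr}=\sqrt{r\mu},\qquad \mu:=\inf\,\Pi_g\Pi_{\rm ctr}, \tag{3}
$$
where the infimum is over the stabilizing gains of the design in question.

Optimal gains exist by the usual compactness argument. Along a minimizing sequence, $L$ and $Y=KL^{1/2}$ are bounded. Evaluating (1) on a unit eigenvector of $L$ with eigenvalue $\lambda$ gives $1\le2\sqrt\lambda\,\|Y\|$. Thus $L^{-1}$ and $K=YL^{-1/2}$ are bounded too. Any limit point satisfies (1) with $L\succ0$, so it is stabilizing and optimal.

## III. Symmetric gains for the single-integrator model

This section proves (a) for single integrators, and (b). A symmetric $K$ is stabilizing exactly when $K\succ0$, and then $L=\frac12K^{-1}$ solves (1). Consequently
$$
\Pi_g=\frac{\operatorname{tr}K^{-1}}{2N},\qquad
\Pi_{\rm ctr}=\frac{\operatorname{tr}K}{2N},\qquad
J=\frac{\operatorname{tr}(QK^{-1}+rK)}{2N}. \tag{4}
$$

Completing the square gives the familiar formula $\xi^TK^{-1}\xi=\max_y(2\xi^Ty-y^TKy)$, a maximum of affine functions of $K$. Summing over the columns $\xi$ of $Q^{1/2}$ shows that $J$ is convex. The same formula shows that, for $K\succ0$,
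$$
X\succeq Q^{1/2}K^{-1}Q^{1/2}\iff\begin{bmatrix}K&Q^{1/2}\\Q^{1/2}&X\end{bmatrix}\succeq0 .
$$
Minimizing $\operatorname{tr}(X+rK)$ under these constraints is the semidefinite program of [1].

Now write $k_n=f_n$ for $n\le N$ and $k_{N+1}=b_N$. For $z\in\mathbb C^N$, with $z_0=z_{N+1}=0$,
$$
z^*Kz=\sum_{n=1}^{N+1}k_n|z_n-z_{n-1}|^2,\qquad
\operatorname{tr}K=\sum_{n=1}^{N+1}w_nk_n, \tag{5}
$$
where $w_1=w_{N+1}=1$ and $w_n=2$ otherwise.

Without follower, (5) says that $K=C^T\operatorname{diag}(k_n)\,C$, where $C$ is the invertible matrix with $(Cz)_n=z_n-z_{n-1}$. So stability means $k_1,\dots,k_N>0$, and $CLC^T=\operatorname{diag}(1/(2k_n))$. In other words, *the spacing errors are uncorrelated*. The $n$th spacing error is a summand of $N+1-n$ positions, so for $Q=I$,
$$
J=\frac1{2N}\sum_{n=1}^N\Big(\frac{N+1-n}{k_n}+rw_nk_n\Big). \tag{6}
$$
Each term is smallest exactly when its two parts are equal, that is, when $k_n^2=(N+1-n)/(rw_n)$. Likewise, $\Pi_l=\frac1N\sum_{n\le N}1/k_n$, with half coming from the first $N$ spacings and half from $p_N$. Substituting the optimal gains and comparing sums with integrals proves (b).

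## IV. Performance vs. size for the single-integrator model

We first prove (c), and then obtain (d) by estimating $\mu$. Write $\langle\Phi\rangle=\frac1{2\pi}\int_{\mathbb R}\Phi(\omega)\,d\omega$ for the variance of a signal with spectral density $\Phi$. Put $q=1/(1+\omega^2)$, so that $\langle q\rangle=\frac12$.

### A. Look-ahead strategy

By (2) we may take $\alpha=1$. Then $(s+1)p_n=p_{n-1}+d_n$, and $d_n$ is independent of $p_{n-1}$. The spectral density of $p_n$ therefore obeys $\Phi_n=q(\Phi_{n-1}+1)$, with $\Phi_0=0$. Hence
$$
\Phi_n=q+\dots+q^n=\frac{1-q^n}{\omega^2}\le\min\{n,\omega^{-2}\},\qquad
V_n:=\langle\Phi_n\rangle\le\frac2\pi\sqrt n. \tag{7}
$$

The control $u_n=p_{n-1}-p_n=(sp_{n-1}-d_n)/(s+1)$ has density $q(\omega^2\Phi_{n-1}+1)=2q-q^n$. Summing over $n$ gives
$$
N\Pi_{\rm ctr}=N-V_N,\qquad N\Pi_l=N\Pi_{\rm ctr}+\mathbb E\,p_N^2=N. \tag{8}
$$

Table I needs only (7) and (8). For the exact variances, integrate by parts:
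$$
V_n=\Big\langle\frac{1-q^n}{\omega^2}\Big\rangle=2n\langle q^{n+1}\rangle=2n(V_{n+1}-V_n).
$$
Thus $V_{n+1}/V_n=(n+\frac12)/n$. Since $V_1=\frac12$, this is the Gamma quotient in (c), whose asymptotics follow from $\Gamma(n+\frac12)/\Gamma(n)\sim\sqrt n$. The same recurrence can be written as $3V_n=2nV_{n+1}-2(n-1)V_n$, which telescopes to $\Pi_g=\frac23V_{N+1}$. This proves (c).

*Remark 1.* The arXiv version of [1] prints $\alpha$ in place of $1/\alpha$ in these variances. The formulas agree at $\alpha=1$, and (2) determines the dependence on $\alpha$.

### B. Optimal symmetric and non-symmetric controllers

*Non-symmetric design.* The look-ahead strategy is admissible with or without follower. By (7) and (8), $\mu\le\sqrt N$.

*Symmetric design, upper bound.* The gains $k_1=\dots=k_N=1$, $k_{N+1}=0$ are also admissible in both cases. By the calculation leading to (6), they give $\Pi_g=(N+1)/4$ and $\Pi_{\rm ctr}<1$. Hence $\mu\le N/3$.

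*Symmetric design, lower bound.* Let $z_1,\dots,z_N\in\mathbb C$ go once around a regular $(N-1)$-gon of side $\sqrt2$, starting and ending at $z_1=z_N=1$. For $N=3$ the polygon is a doubled segment. Then $|z_n-z_{n-1}|^2=w_n$ for $1\le n\le N+1$, so (5) gives
$$
z^*Kz=\operatorname{tr}K\qquad\text{for all symmetric gains.}
$$
The circumradius $\rho$ satisfies $2\pi\rho\ge\sqrt2(N-1)$. The sum of squared distances to the vertices is smallest at the center, so $\|z\|^2\ge(N-1)\rho^2$. For $K\succ0$ it follows that
$$
\operatorname{tr}K^{-1}\cdot\operatorname{tr}K\ \ge\ \frac{z^*Kz}{\lambda_{\min}(K)}\ \ge\ \|z\|^2\ \ge\ \frac{(N-1)^3}{2\pi^2}.
$$
By (4) and $N-1\ge2N/3$, we obtain $\mu\ge N/(27\pi^2)\ge N/17^2$.

Inserting these three bounds into (3) proves (d).

## V. Double-integrator model

It remains to prove (e) and the second half of (a).

*Symmetric design.* Diagonalizing $K$ shows that the closed loop is stable exactly when $K\succ0$. The state covariance is then $\frac1{2\beta}\operatorname{diag}(K^{-1},I)$, as substitution into the Lyapunov equation confirms. If $Q_1,Q_2$ are the diagonal blocks of $Q$, then
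$$
J=\frac{\operatorname{tr}(Q_1K^{-1}+rK)+\operatorname{tr}Q_2+r\beta^2N}{2\beta N}.
$$
Up to a positive factor and an additive constant, this is the objective in (4) with weight $Q_1$. This completes (a) and shows that the minimizers coincide. Marking single-integrator quantities by a prime, we have
$$
\Pi_g=\frac{\Pi_g'}{\beta}+\frac1{2\beta},\qquad \Pi_{\rm ctr}=\frac{\Pi_{\rm ctr}'}{\beta}+\frac\beta2 .
$$
So (d) gives the symmetric rows of Table I, with matching lower bounds.

*Non-symmetric design.* We compare with the critically damped look-ahead strategy $f_n=\lambda^2$, $b_n=0$, $g_n=2\lambda$, where $\lambda>0$. The case $\lambda=\frac12$ appears in [1]. For $\lambda=1$,
$$
p_n=\frac{p_{n-1}+d_n}{(s+1)^2},\qquad u_n=\frac{s^2p_{n-1}-(2s+1)d_n}{(s+1)^2}.
$$
By (7), the densities of $p_n$, $\dot p_n$, and $u_n$ satisfy, respectively,
$$
\Psi_n=\sum_{j=1}^nq^{2j}\le q\Phi_n,\qquad \omega^2\Psi_n\le q,\qquad q^2(\omega^4\Psi_{n-1}+1+4\omega^2)\le4q .
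$$
The three variances are thus at most $\sqrt N$, $\frac12$, and $2$. The solution for general $\lambda$ has the law of $\lambda^{-3/2}p(\lambda t)$, which multiplies these variances by $\lambda^{-3}$, $\lambda^{-1}$, and $\lambda$. Hence
$$
\inf J\le\frac{\sqrt N}{\lambda^3}+\frac1{2\lambda}+2r\lambda .
$$

For constant $r$, the choice $\lambda=N^{1/8}$ gives $\inf J=O(N^{1/8})$, which is stronger than needed. For $r=\Theta(\sqrt N)$, the choice $\lambda=1$ gives $\inf J=O(\sqrt N)$. Since $\Pi_g\le J$ and $\Pi_{\rm ctr}\le J/r$, both non-symmetric rows follow. The theorem is proved. ∎

*Remark 2.* Since $q^j$ decreases in $j$, we have $0\le\Phi_{2n}-2\Psi_n\le q$. So $\langle\Psi_n\rangle=\frac12V_{2n}+O(1)$, and for fixed $\lambda$ this strategy has $\Pi_g\sim\frac23\lambda^{-3}\sqrt{N/(2\pi)}$. At $\lambda=\frac12$ we recover the constant $16/(3\sqrt{2\pi})$ of [1].

## VI. Concluding remarks

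For single integrators, Table I expresses two facts. The smallest value of $\Pi_g\Pi_{\rm ctr}$ is of order $N$ over symmetric gains, and it is at most $\sqrt N$ over all gains.

The fits in [1] suggest that the second bound is also sharp. The Appendix shows that it is not: for single integrators with $Q=I$, the optimal gains have $\Pi_g=O(\sqrt r\,N^{3/16})$. The non-symmetric rows therefore cannot be strengthened to two-sided estimates. This is an asymptotic statement about global optima, and it does not conflict with a good fourth-root fit at moderate $N$. We do not determine the true exponent.

## Appendix

We consider single integrators with $Q=I$, with or without follower. Part A constructs gains with $\Pi_g\Pi_{\rm ctr}=O(N^{3/8})$. Part B shows that all stabilizing spatially uniform gains have $\Pi_g\Pi_{\rm ctr}=\Omega(\sqrt N)$.

Together with (3) and Section IV-B, these bounds prove a conclusion that [1] drew from computations: *for all sufficiently large $N$ and every $r>0$, every optimal gain of the non-symmetric design is neither symmetric nor spatially uniform.*

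### A. Gains that outperform the look-ahead strategy

Let $W=\lceil N^{1/4}\rceil$. Divide the formation into at most $W$ consecutive groups of $W^3$ vehicles, the last group possibly incomplete. Call the last $W$ vehicles of each complete group its *block*. Set $f_n=1$ for all $n$. Set $b_n=1$ for the first $W-1$ vehicles of each block, and $b_n=0$ elsewhere.

The result is a stable cascade of look-ahead vehicles and blocks, with $b_N=0$. A block whose predecessor has position $y$ obeys
$$
\dot\xi=-S\xi+e_1y+d,\qquad S=C^TC\in\mathbb R^{W\times W},\qquad (S^{-1})_{ij}=\min\{i,j\}.
$$
It has three properties.

1. The transfer function from $y$ to each $\xi_i$ has modulus at most $1$ on the imaginary axis. Indeed, its impulse response is nonnegative because $-S$ has nonnegative off-diagonal entries, and its static gain is $(S^{-1})_{i1}=1$. The same bound holds for a look-ahead vehicle.

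2. The transfer function from $y$ to $\xi_W$ is $1/\det(sI+S)$. Since $\det S=1$, its squared modulus is
$$
\frac1{\det(I+\omega^2S^{-2})}\le\frac1{1+\tau^2\omega^2},\qquad\tau=\frac{W^2}3 .
$$
Here we used $\operatorname{tr}S^{-2}=\sum_{i,j}\min\{i,j\}^2\ge\sum_{i,j}(ij/W)^2\ge\tau^2$.

3. The block's own noise produces covariance $\frac12S^{-1}$, and hence variances at most $W/2$. The density it produces at $\xi_W$ is $e_W^T(\omega^2I+S^2)^{-1}e_W\le\|S^{-1}e_W\|^2\le W^3$.

By (7) and properties 1 and 3, the noise of any one group contributes at most $W^{3/2}+W/2\le2W^{3/2}$ to the variance of any vehicle. At the last vehicle of that group, it produces a density of at most $2W^3$.

Fix a vehicle $n$ in group $m$. Groups $m$ and $m-1$ contribute at most $4W^{3/2}$ to its variance. The noise of group $m-1-j$ passes through $j$ further complete blocks before reaching it. Property 2 and (7) give
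$$
L_{nn}\le4W^{3/2}+2W^3\sum_{j=1}^W\big\langle(1+\tau^2\omega^2)^{-j}\big\rangle
=4W^{3/2}+\frac{2W^3V_W}{\tau}\le10W^{3/2}.
$$

For the control energy, put $D_n=\mathbb E(p_n-p_{n-1})^2+b_n\mathbb E(p_n-p_{n+1})^2$, so that $\mathbb E u_n^2\le2D_n$. With $L_{00}=L_{N+1,N+1}=0$, the $n$th diagonal entry of (1) reads
$$
D_n+(L_{nn}-L_{n-1,n-1})+b_n(L_{nn}-L_{n+1,n+1})=1 .
$$
Sum over $n$. The second term telescopes to $L_{NN}\ge0$, and the third telescopes within each of the at most $W$ blocks. Hence $\sum_nD_n\le N+10W^{5/2}$.

Thus $\Pi_g=O(N^{3/8})$ and $\Pi_{\rm ctr}\le2+o(1)$. By (3), the optimal gains have $\Pi_g=O(\sqrt r\,N^{3/16})$.

### B. A lower bound for spatially uniform gains

Let $f_n=f$ and $b_n=b$ be stabilizing, except that $b_N=0$ if there is no follower. By (2) we may assume $|f|+|b|=1$. All constants below are absolute. With $G=(\mathrm i\omega I+K)^{-1}$,
$$
N\Pi_g=\langle\|G\|_F^2\rangle,\qquad N\Pi_{\rm ctr}=\langle\|KG\|_F^2\rangle .
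$$
We have $\|K\|\le2$, and the off-diagonal entries give $\|K\|_F^2\ge(N-1)/2$. Since $\|KG\|_F\ge\|K\|_F/(|\omega|+2)$, it follows that $\Pi_{\rm ctr}=\Omega(1)$.

For $\Pi_g$ we test $G$ on a wave packet, a standard device for Toeplitz matrices [8]. Put $\nu=f-b$ and $h=\max\{|\nu|,1/N\}\le1$. For real $\theta$ with $\theta^2\le h/N$, let
$$
z(t)=e^{\mathrm i\theta t}\sin^2(\pi t/N)\quad(0\le t\le N),\qquad z(t)=0\quad\text{otherwise}.
$$
The vector $z=(z(1),\dots,z(N))$ has $\|z\|^2=3N/8$, and $Kz$ does not depend on $b_N$. Moreover, $z'=\mathrm i\theta z+O(1/N)$, and $z'$ has Lipschitz constant $O(\theta^2+N^{-2})=O(h/N)$. Taylor's formula gives
$$
(Kz)_n=\nu z'(n)+O(h/N)=\mathrm i\nu\theta\,z(n)+O(h/N).
$$

Therefore $\|G\|=\Omega(N/h)$ whenever $|\omega+\nu\theta|\le h/N$. As $\theta$ varies, these frequencies fill an interval of half-length $|\nu|\sqrt{h/N}+h/N\ge h^{3/2}N^{-1/2}$. Integrating over this interval gives $N\Pi_g=\Omega(N^{3/2}h^{-1/2})$. Since $h\le1$, we conclude that $\Pi_g\Pi_{\rm ctr}=\Omega(\sqrt N)$.

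## References

[1] F. Lin, M. Fardad, and M. R. Jovanović, "Optimal control of vehicular formations with nearest neighbor interactions," *IEEE Trans. Automat. Control*, vol. 57, no. 9, pp. 2203–2218, 2012; arXiv:1112.4113.

[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, no. 9, pp. 2235–2249, 2012.

[3] F. Lin, "Performance of leader-follower multi-agent systems in directed networks," arXiv:1606.02269, 2016.

[4] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, no. 1, pp. 33–46, 2007.

[5] A. Ghosh, S. Boyd, and A. Saberi, "Minimizing effective resistance of a graph," *SIAM Review*, vol. 50, no. 1, pp. 37–66, 2008.

[6] D. Zelazo and M. Mesbahi, "Edge agreement: Graph-theoretic performance bounds and passivity analysis," *IEEE Trans. Automat. Control*, vol. 56, no. 3, pp. 544–555, 2011.

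[7] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Automat. Control*, vol. 49, no. 10, pp. 1835–1842, 2004.

[8] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.
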